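# How Many Nodes Can a Similarity Tree Pool? The Exact Error of the Tree-Based Fused Lasso over Growing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Zhu cluster the regression models of $K$ networked nodes, each holding $n$ samples, by an adaptive fused lasso with exponent $\gamma$ on a minimum spanning tree of the local estimates. The tree is therefore fitted to the noise it is meant to remove. We determine the cost of this reuse when the network grows. On every network, one statistic of the tree gives the order of the optimally tuned error. The worst-case order is exactly $1/(nK)+n^{-1-\gamma}$, and the oracle property is attainable on all networks if and only if $K=o(n^\gamma)$. Planar networks of bounded degree come within an arbitrarily small power of $K$ of this worst case. Complete networks escape the loss when $\gamma$ exceeds half the number of covariates.

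## 1 Introduction

We study linear model clustering on a network of $K$ nodes. Node $i$ holds a design matrix $X_i\in\mathbb R^{n\times d}$ and responses

$$y_i=X_iw_i^*+\varepsilon_i ,\tag{1}$$

so the network has $N=nK$ samples. The nodes form $S$ unknown clusters, and $w_i^*$ is constant on each. The task is to find the clusters and to estimate their coefficients as well as if the data in each had been pooled.

For example, sensors on the same type of land may share a regression relationship while being able to talk only to nearby sensors. For such systems, Zhang, Liu and Zhu [1] proposed a method with only $K-1$ penalty terms. Each link receives the distance between the least squares estimates at its ends, and an adaptive fused lasso is run on the minimum spanning tree (MST) of these distances. For fixed $K$, they proved selection consistency and asymptotic normality.

Inside a cluster, however, these distances are pure noise. The tree joins nodes whose errors agree, so the errors in a subtree may add up instead of cancelling. A larger penalty is then needed to fuse the cluster, and that penalty shrinks the true differences between clusters. Fixed-$K$ asymptotics cannot detect this effect. We therefore ask: *how many nodes can the method pool when its tree is learned from the same data, and how does the answer depend on the network?*

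We answer this for Gaussian errors and $\log K=o(n)$.

- *Exact error on every network.* A statistic that we call the load determines the optimally tuned error, the oracle property, and the size of the smallest recoverable cluster (Theorem 1).
- *A saturation law.* The worst-case mean squared error has exact order $1/N+n^{-1-\gamma}$. On the worst networks, only about $n^\gamma$ nodes are useful (Theorem 2 and Corollary 1). The choice of tree causes the whole loss (Proposition 1).
- *Sparse networks.* For every $\epsilon>0$, some planar networks of bounded degree have load at least $K^{1-\epsilon}$, against a worst case of order $K$ (Theorem 3).
- *Dense networks.* For orthogonal designs and $\gamma>d/2$, complete and fixed-radius geometric clusters keep the oracle property throughout the range $\log K=o(n)$. For $d=1$ this condition on $\gamma$ is sharp (Theorem 4).

All proofs are in the supplementary material after the references.

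## 2 Related work

Fusion along a data-driven order was introduced by Ke, Fan and Wu [4], and was combined with adaptive lasso weights [3] by Tang and Song [5]. The analysis in [4] allows many coefficients. It controls partial sums of the noise at the square-root scale, which is the scale for an order independent of the noise. Trees that do not depend on the responses are studied in [6, 7, 8]. Wang, Zhao and Lin [9] bound the error on a given graph and prune its edges by testing. The forest lasso [10] builds its trees from averaged pilot fits and comes with sufficient conditions for consistency. A limit on the number of machines also arises in one-shot averaging [11], through the bias of the local estimates. Our local estimates are unbiased.

The first step of our analysis is a primal–dual witness argument [12]. The sparse construction borrows three ideas: the competition between branching and loss of information in broadcasting on trees [13], the treatment of signs as Ising spins given their magnitudes [14], and wired minimal spanning forests [15].

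The closest work is [1], with its journal version [2]. We go beyond the theorem of [1] in three ways: 1) the number of nodes may grow almost exponentially in $n$; 2) our conditions are necessary as well as sufficient; 3) our lower bounds hold for every tuning rule, including one that knows the truth. We know of no earlier lower bound for this estimator.

## 3 Model and problem statement

Let $G=(V,E)$ be a connected network and put $\Sigma_i=X_i^\top X_i/n$. We consider sequences of problems with $d$, $S\ge2$ and $\gamma>0$ fixed.

**Assumption 1.** Each cluster $V_s$ induces a connected subgraph of $G$. On $V_s$ we have $w_i^*=\beta_s$, where $\beta_1,\dots,\beta_S$ are fixed and any two differ in every coordinate.

**Assumption 2.** The errors are independent $N(0,1)$ variables. The designs are deterministic, with $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$ for a fixed $\kappa$. Moreover $K\to\infty$ and $\log K=o(n)$.

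The clusters are *balanced* if $\min_s|V_s|/K$ is bounded away from zero. The design is *orthogonal* if every $\Sigma_i=I$.

Let $\tilde w_i$ be the local least squares estimate, and let $T$ be the MST of $G$ for the lengths $\|\tilde w_i-\tilde w_j\|$. The estimator $\hat w_\lambda$ of [1] minimizes

$$\frac12\sum_i\|y_i-X_iw_i\|^2+\lambda P(w),\qquad P(w)=\sum_{e=ij\in T}\sum_{p=1}^d\pi_{e,p}\,|[w_i-w_j]_p|,\tag{2}$$

where $\pi_{e,p}=|[\tilde w_i-\tilde w_j]_p|^{-\gamma}$. Its optimally tuned error is

$$\mathrm{Err}=\inf_{\lambda\ge0}\frac1K\sum_i\|\hat w_{\lambda,i}-w_i^*\|^2 .$$

An estimate *recovers the partition* if two nodes have equal coefficients exactly when they share a cluster. Let $\bar w_s$ be the least squares estimate from the pooled data of $V_s$. The *oracle property* means that the partition is recovered with probability tending to one (w.h.p.) and that

$$\max_s\max_{i\in V_s}\sqrt N\,\|\hat w_{\lambda,i}-\bar w_s\|\to0\quad\text{in probability}.$$

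It implies asymptotic normality with the oracle covariance.

We write $X\asymp_PY$ if $X=O_P(Y)$ and $Y=O_P(X)$. Positive constants $c,C$ depend only on the fixed quantities and may change between occurrences.

## 4 Problem reformulation: the load of a tree

Define the standardized local errors and scores

$$\xi_i=\sqrt n(\tilde w_i-w_i^*)\sim N(0,\Sigma_i^{-1}),\qquad\zeta_i=\Sigma_i\xi_i .$$

A set used as a subscript denotes a sum, as in $\zeta_A=\sum_{i\in A}\zeta_i$.

For a connected graph $H$ whose nodes carry these variables, let $T(H)$ be its MST for the lengths $\ell_{ij}=\|\xi_i-\xi_j\|$. Deleting an edge of $T(H)$ leaves two node sets, the *sides* of that edge. The *load* is

$$\Lambda(H)=\max\,|[\zeta_A]_p|\,|[\xi_i-\xi_j]_p|^\gamma ,\tag{3}$$

where the maximum is over edges $ij\in T(H)$, their sides $A$, and coordinates $p$. It is zero if $H$ has one node. Put

$$\Lambda=\max_s\Lambda(G[V_s]),\qquad\lambda_0=n^{(1-\gamma)/2}\Lambda .$$

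The first lemma identifies $\lambda_0$ as the penalty needed to fuse the clusters. Assumptions 1 and 2 are in force from now on.

**Lemma 1.** *There is a nonnegative random variable $\lambda_1=O_P\big(n^{(1-\gamma)/2}\sqrt K(\log K)^{\gamma/2}\big)$ such that, w.h.p., $\hat w_\lambda$ is constant on every cluster for all $\lambda\ge2\lambda_0+\lambda_1$ and for no $\lambda<\lambda_0/2-\lambda_1$.*

**Theorem 1.**

*i) For balanced clusters,*
$$\mathrm{Err}\asymp_P\frac1N+\frac1{n^{1+\gamma}}\Big(\frac\Lambda K\Big)^2 .$$

*ii) For balanced clusters, some deterministic sequence $\lambda$ has the oracle property if $\Lambda=o_P(\sqrt K\,n^{\gamma/2})$. Otherwise no choice of $\lambda$ has it, even one that depends on the data.*

*iii) Let $S=2$, and let the smaller cluster have any size $m_*$. Then w.h.p. some $\lambda$ recovers the partition if $\lambda_0+\lambda_1\le cnm_*$, and none does if $\lambda_0>Cnm_*+2\lambda_1$.*

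To isolate the effect of the tree, we compare it with one that ignores differences at the noise level. Small differences are discarded in a similar spirit in [4, 9].

**Proposition 1.** *Build $T$ from the lengths $\max\{\|\tilde w_i-\tilde w_j\|,(\log K/n)^{1/4}\}$, breaking ties in a fixed order, and leave (2) unchanged. Then Lemma 1 and Theorem 1 hold with the load computed on this tree, and $\Lambda=O_P(\sqrt K(\log K)^{\gamma/2})$. In particular, on every network with balanced clusters, $\mathrm{Err}\asymp_P1/N$ and the oracle property is attainable.*

## 5 Worst-case networks: a saturation law

We return to the tree of [1]. The *two-hub graph* $K_{2,m-2}$ has two hubs and $m-2$ further nodes, each linked to both hubs. It is planar and has fewer than $2m$ edges.

**Theorem 2.** *Every connected graph $H$ on $m$ nodes satisfies $\mathbb E\Lambda(H)\le Cm$. For orthogonal designs, $\Lambda(K_{2,m-2})\asymp_Pm$.*

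The upper bound has no logarithm, although tree edges can have length of order $\sqrt{\log m}$. The reason is that a long edge is unlikely to cut off a large sum. Theorems 1 and 2 give the answer to our question.

**Corollary 1.** *In the following statements, the lower bounds use an orthogonal design and a network whose largest cluster is a two-hub graph.*

*i) For balanced clusters, $\mathrm{Err}=O_P(1/N+n^{-1-\gamma})$ on every network, and this order is attained.*

*ii) For balanced clusters, the oracle property is attainable on all networks if and only if $K=o(n^\gamma)$.*

*iii) Let $S=2$. If $m_*n^{(1+\gamma)/2}/K\to\infty$, then on every network, w.h.p. some $\lambda$ recovers the partition. If this ratio tends to zero, there are networks on which w.h.p. no $\lambda$ does.*

**Remark 1.** For the common choice $\gamma=1$, the worst-case error stops improving once there are more nodes than samples per node. With balanced clusters, one can avoid this by using a large $\lambda$ only to select the partition and then refitting. In the negative case of iii) this remedy fails, because the correct partition never appears on the solution path.

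## 6 Network topology: sparse and dense clusters

In this section the design is orthogonal, so the $\zeta_i=\xi_i$ are independent $N(0,I_d)$ vectors.

In the two-hub graph, every node compares itself with the same two values. On a graph of bounded degree there is no such common reference. Moreover, the tree is unchanged when all errors change sign, so no direction is favoured. One might therefore expect subtree sums of order about $\sqrt m$. This expectation is false.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are connected planar graphs $H_m$, with $m$ nodes and maximum degree at most $(1/\epsilon)^{C/\epsilon}$, such that*
$$\mathbb P\big(\Lambda(H_m)\ge m^{1-\epsilon}\big)\to1 .$$

If one of several balanced clusters has this form, then $K^{-2\epsilon}n^{-1-\gamma}=O_P(\mathrm{Err})$. The oracle property is then unattainable whenever $K\ge n^{\gamma/(1-2\epsilon)}$.

In the construction, the MST passes the sign of one node's error down a branching subgraph. Each generation costs a constant factor in correlation, and a large branching number outweighs this cost.

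Dense graphs give the tree more freedom to follow the noise. They also make its edges short, so the adaptive weights can compensate. Call $H$ *$k$-thick* if its nodes can be partitioned into cliques of size at least $k$ such that linking two cliques whenever their union is a clique gives a connected graph.

The complete graph $K_m$ is $m$-thick. A fixed-radius geometric graph on $m$ uniform points in a rectangle is w.h.p. $cm$-thick, as one sees by cutting the rectangle into small congruent cells.

**Theorem 4.** *If $H$ is $k$-thick and has $m$ nodes, then*
$$\Lambda(H)=O_P\Big(\sqrt m(\log m)^{\gamma/2}+m\,k^{-\min(\gamma/d,1)}(\log m)^C\Big).$$
*If $d=1$ and $\gamma\le1/2$, then $\Lambda(K_m)\asymp_Pm^{1-\gamma}(\log m)^\gamma$.*

Hence, for balanced $cK$-thick clusters and $\gamma>d/2$, the oracle property is attainable whenever $\log K=o(n)$. For balanced complete clusters with $d=1$ and $\gamma\le1/2$, it is attainable if and only if $K^{1/\gamma-2}(\log K)^2=o(n)$.

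## 7 Conclusion

Learning the fusion tree from the data it smooths limits the worst-case number of useful nodes to order $n^\gamma$. Planarity and bounded degree do not remove the loss, while sufficient density or a floor on the edge lengths does.

We have not determined the load of the square grid, or the largest load possible for a given degree bound. We also do not know whether the condition $\gamma>d/2$ is necessary on complete graphs when $d\ge2$.

## Supplementary material

Edge lengths are almost surely distinct. We use two standard properties of the MST. By the *cut property*, a tree edge is the shortest graph edge between its sides. By the *cycle property*, an edge is absent from the tree exactly when it is the longest edge of some cycle.

### A Proof of Lemma 1

Put

$$\Gamma=2\max_i\|\xi_i\|,\qquad\omega=(\sqrt n/\Gamma)^\gamma,\qquad Z=\sqrt n\sum_s\|\zeta_{V_s}\| .$$

Then $\Gamma=O_P(\sqrt{\log K})$, $\omega\to\infty$ in probability, and $Z=O_P(\sqrt N)$.

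Call an edge *internal* if its ends share a cluster, and *crossing* otherwise. We work on the event that $\omega$ exceeds a large constant. On this event every internal edge is shorter than every crossing edge. So $T$ consists of the trees $T(G[V_s])$ and $S-1$ crossing edges. Crossing edges have $c\le\pi_{e,p}\le C$, and internal edges have $\pi_{e,p}\ge\omega$. By (3),

$$\lambda_0=\max\sqrt n\,|[\zeta_A]_p|/\pi_{e,p},\tag{4}$$

where $e$ ranges over internal tree edges and $A$ over their sides within the cluster. The corresponding side $A'$ in $T$ is the union of $A$ and some whole clusters.

For a candidate $w=w^*+u$, the negative gradient of the loss at node $i$ is $F_i=\sqrt n\zeta_i-n\Sigma_iu_i$. Summing the subgradient equations over sides shows that $w$ minimizes (2) if and only if $F_V=0$ and

$$[F_{A'}]_p\in\lambda\pi_{e,p}\,\partial|\cdot|\big([w_i-w_j]_p\big)\tag{5}$$

for all $p$ and all $e=ij\in T$, where $A'$ is the side containing $i$.

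Let $w^\circ$ minimize (2) among vectors constant on clusters, and evaluate $F$ at $w^\circ$. Its optimality conditions are $F_V=0$ and (5) on the crossing edges. The complement of $V_s$ is a disjoint union of sides of crossing edges. Therefore

$$F_{V_s}=n\Sigma_{V_s}(\bar w_s-w_s^\circ),\qquad\|F_{V_s}\|\le C\lambda .\tag{6}$$

For $A\subset V_s$ we have

$$F_A=\sqrt n\zeta_A-\Sigma_A\Sigma_{V_s}^{-1}\big(\sqrt n\zeta_{V_s}-F_{V_s}\big),\qquad\|\Sigma_A\Sigma_{V_s}^{-1}\|\le\kappa^2 .$$

Hence $\|F_{A'}-\sqrt n\zeta_A\|\le C_1(Z+\lambda)$ for a constant $C_1$.

The estimate is constant on clusters exactly when $w^\circ$ also satisfies (5) on the internal edges. This means $Q\le\lambda$, where $Q=\max|[F_{A'}]_p|/\pi_{e,p}$ over those edges. Set $\lambda_1=2C_1Z/\omega$, which has the stated order. When $\omega\ge2C_1$, (4) gives

$$|Q-\lambda_0|\le(\lambda_1+\lambda)/2 .$$

Both assertions follow. ∎

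### B Proofs of Theorem 1 and Proposition 1

We stay on the event used in Section A. Note that $\lambda_1=o_P(\sqrt N)$.

**Part i).** Let $u=\hat w_\lambda-w^*$ and $r=(K^{-1}\sum_i\|u_i\|^2)^{1/2}$. We must show that $N\inf_\lambda r\asymp_P\sqrt N+\lambda_0$.

At $\lambda=2\lambda_0+\lambda_1$, Lemma 1 and (6) give $Nr\le C(Z+\lambda)$. This is the upper bound.

For the lower bound, every node set $A$ satisfies $\|\sum_{i\in A}n\Sigma_iu_i\|\le\kappa Nr$. So $F_V=0$ gives, for every $\lambda$,

$$\kappa Nr\ge\sqrt n\|\zeta_V\|\asymp_P\sqrt N .$$

Since $Z=O_P(\sqrt N)$, it remains to prove

$$Nr+Z\ge c\lambda_0\quad\text{for every }\lambda.\tag{7}$$

Suppose first that $\lambda\le\lambda_0/2$. Applying (5) at a maximizer in (4) gives

$$\kappa Nr+Z\ge(\lambda_0-\lambda)\pi_{e,p}\ge\lambda_0/2 .$$

Now let $\lambda>\lambda_0/2$. Since $\Gamma\le\sqrt n$, (4) gives $\lambda_0\le\kappa N$. So (7) holds if $r$ exceeds a fixed small constant.

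Otherwise, by balance, each of $V_1$ and $V_2$ contains a node with $\|u_i\|\le\|\beta_1-\beta_2\|/4$. The tree path between these nodes gives $P(\hat w_\lambda)\ge c$. Since $P$ is a seminorm, optimality also gives

$$\lambda P(\hat w_\lambda)=\sum_i\big\langle\sqrt n\zeta_i-n\Sigma_iu_i,\ w_i^*+u_i\big\rangle\le C(Z+Nr).$$

In the last step we dropped the nonpositive quadratic term and used $\|\zeta_i\|\le\kappa\sqrt n$. This proves (7).

**Part ii).** The condition says that $\lambda_0=o_P(\sqrt N)$. If it holds, some deterministic $\lambda=o(\sqrt N)$ exceeds $2\lambda_0+\lambda_1$ w.h.p. Lemma 1 and (6) then give the oracle property.

Conversely, suppose the partition is recovered. Some cluster $V_s$ meets only one crossing edge of $T$, and the estimate jumps across that edge. By (5), $\|F_{V_s}\|\ge c\lambda$. By (6), $\|w_s^\circ-\bar w_s\|\ge c\lambda/N$. The oracle property thus forces $\lambda=o_P(\sqrt N)$, and Lemma 1 gives $\lambda_0\le2(\lambda+\lambda_1)=o_P(\sqrt N)$.

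**Part iii).** Take $\lambda=2cnm_*$ with $c$ small. Under the first condition, Lemma 1 gives $\hat w_\lambda=w^\circ$. By (6), $\|w_s^\circ-\beta_s\|\le Cc+o_P(1)$, so the two cluster values differ.

Conversely, suppose $\lambda$ recovers the partition, and put $f=F_{V_1}=-F_{V_2}$. By (5) and (6),

$$0\le\langle f,w_1^\circ-w_2^\circ\rangle=\langle f,\bar w_1-\bar w_2\rangle-\tfrac1nf^\top\big(\Sigma_{V_1}^{-1}+\Sigma_{V_2}^{-1}\big)f .$$

Since $\|\bar w_1-\bar w_2\|\le C$ w.h.p., this gives $\|f\|\le Cnm_*$. The jump across the crossing edge gives $\lambda\le C\|f\|$. Lemma 1 then yields $\lambda_0\le Cnm_*+2\lambda_1$. ∎

**Proposition 1.** W.h.p. every internal edge has length equal to the floor, and every crossing edge is longer. On this event $T$ restricts to a deterministic spanning tree of each cluster. The preceding proofs use only that these restrictions are spanning trees, so they still apply.

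In a depth-first order of a fixed tree, every side is an interval or the complement of one. Kolmogorov's maximal inequality gives $\max_A\|\zeta_A\|=O_P(\sqrt K)$. Multiplying by $\Gamma^\gamma$ bounds the load. ∎

### C Proof of Theorem 2

**Upper bound.** Let $M_t$ be the largest $\|\zeta_A\|$ over sides of edges of $T(H)$ with length at least $t$, and let $M_t=0$ if there is no such edge.

Fix a deterministic spanning tree of $H$, and delete each of its edges that has an end with $\|\xi_i\|\ge t/2$. Call the resulting components $Q_1,\dots,Q_J$. Gaussian tails give $\mathbb E(J-1)\le Cme^{-ct^2}$.

The remaining edges are shorter than $t$. By the cut property, each side counted in $M_t$ is a union of components. Thus $M_t=0$ if $J=1$, and in all cases

$$M_t\le\Big(2(J-1)\sum_j\|\zeta_{Q_j}\|^2\Big)^{1/2}.$$

The components do not change when any $\xi_i$ is replaced by $-\xi_i$. Averaging over these independent signs gives

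$$\mathbb E\sum_j\|\zeta_{Q_j}\|^2=\sum_i\mathbb E\|\zeta_i\|^2\le d\kappa m .$$

By Cauchy–Schwarz, $\mathbb EM_t\le Cme^{-ct^2}$. Therefore

$$\mathbb E\Lambda(H)\le\sum_{t=0}^\infty(t+1)^\gamma\,\mathbb EM_t\le Cm .$$

For lower bounds we need to pass from norms to coordinates.

**Lemma 2.** *Let the design be orthogonal. Choose an edge $ij\in T(H)$ and a side $A$ by a rule invariant under a common orthogonal transformation of the $\xi_v$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha,d,\gamma$, such that for all $x>0$,*
$$\mathbb P\big(|[\xi_A]_1|\,|[\xi_i-\xi_j]_1|^\gamma\ge c_\alpha x\big)\ge(1-\alpha)\,\mathbb P\big(\|\xi_A\|\,\ell_{ij}^\gamma\ge x\big).$$

*Proof.* Apply an independent uniformly random orthogonal matrix, which preserves the law of the data. Given the original data, each of the two vectors has a uniform direction. With conditional probability at least $1-\alpha/2$, its first coordinate is at least a fixed fraction of its norm in absolute value. Take a union bound. ∎

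**Lower bound.** Let the hubs be nodes 1 and 2. The shorter edge at each other node belongs to the MST, and these edges form two stars. The one remaining tree edge is the longer edge at some node. Its length is therefore at least $\|\xi_1-\xi_2\|/2$, and its sides are the two stars.

Put $\nu=(\xi_1-\xi_2)/\|\xi_1-\xi_2\|$ and $\tau=\langle\nu,\xi_1+\xi_2\rangle/2$. The star of hub 1 is $A=\{i:\langle\nu,\xi_i\rangle>\tau\}$. Given the hub values, the law of large numbers yields $\xi_A/m\to\phi(\tau)\nu\ne0$, where $\phi$ is the standard normal density. Lemma 2, with $\alpha$ arbitrarily small, gives $m=O_P(\Lambda(K_{2,m-2}))$. ∎

### D Proof of Theorem 3

Put $\delta=\epsilon/10$. Write $\xi_v=(x_v,z_v)$, where $x_v$ is the first coordinate. Let $\mathcal F$ be generated by all the pairs $(|x_v|,z_v)$. Given $\mathcal F$, the signs of the $x_v$ are independent and uniform.

Fix $a\ge1$ with $\mathbb P(\|\xi_v\|>a)\le1/16$. Call $v$ *quiet* if $\|\xi_v\|\le a$.

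**Step 1: a gadget.** Take a complete $b$-ary tree of depth $L$, with root $o$ and $M=b^L$ leaves. The constant $b$ is chosen in Step 4, and $L\to\infty$. Put $h=\lceil C_0\log M\rceil$.

Take also a grid with $h$ rows and $M(h+1)$ columns. Its $j$-th *port* is the bottom node of column $j(h+1)$. Join the $j$-th leaf to the $j$-th port by a path with $h$ new nodes, called a *tail*. This gadget is planar and has $m_0\le CM(\log M)^2$ nodes.

Let $\mathcal E\in\mathcal F$ be the event that both of the following hold.

(a) Each tail, read towards the grid, contains two consecutive quiet nodes followed immediately by a node with $\|\xi_v\|>3a$.

(b) The grid has a quiet left–right crossing, and each $h\times h$ square between consecutive port columns has a quiet top–bottom crossing.

Considering disjoint triples shows that (a) fails with probability at most $M(1-c)^{\lfloor h/3\rfloor}$.

For (b) we use planar duality [16]. If a rectangle has no quiet crossing in one direction, then it has a crossing by non-quiet nodes in the other direction, with diagonal steps allowed. Here such a crossing has at least $h$ nodes. So (b) fails with probability at most $Mh(h+1)8^h16^{-h}$.

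We can thus fix $C_0$, depending only on $d$, so that $\mathbb P(\mathcal E^c)\le1/M$ for large $M$.

On $\mathcal E$, choose the triples and crossings by a fixed $\mathcal F$-measurable rule. Let $R$ be the union of the chosen crossings. It is connected by edges of length at most $2a$, and every grid path between distinct ports meets it.

In each chosen triple, call the first edge the *free edge*. Whatever the signs, it has length at most $2a$, and the next edge has length greater than $2a$. Let $U$ be the component of $o$ after all free edges are deleted. It is a tree rooted at $o$.

**Step 2: a cut of the MST.** Work on $\mathcal E$, and let $\rho$ be the first node of $R$ in a fixed order. Let $e^*$ be the longest edge on the MST path from $o$ to $\rho$, with sides $A\ni o$ and $B\ni\rho$. This path traverses a tail, so $\ell_{e^*}>2a$. By the cut property, $R\subset B$.

Add an auxiliary edge $o\rho$ of length zero. The MST $T^+$ of the enlarged graph is obtained by exchanging $e^*$ for $o\rho$.

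For $v\in U\setminus\{o\}$, let $\ell_v$ be the length of the edge to its parent. Consider the paths from $v$ to $R$ that avoid this edge, stopped on first reaching $R$. Let $W_v$ be the smallest possible length of the longest edge on such a path.

Always $W_v>2a$. At a leaf of $U$, the value $W_v$ does not depend on the signs in $U$, because the free edge is followed by a longer one. At the other nodes, since $R$ separates the ports,

$$W_v=\min_{u\text{ child of }v}\max(\ell_u,W_u).\tag{8}$$

Let $o=v_0,\dots,v_k=v$ be the path in $U$ to $v$. We claim that

$$v\in A\iff\ell_{v_i}<W_{v_i}\ \text{ for }i=1,\dots,k.\tag{9}$$

Every other path from $o$ to $v$ meets $R\subset B$. So $v\in A$ exactly when all the edges $v_{i-1}v_i$ lie in $T^+$.

Any cycle through $v_{i-1}v_i$ contains a path from $v_i$ to $R$ that avoids this edge. If $\ell_{v_i}<W_{v_i}$, the edge is therefore not the longest on any cycle, and it lies in $T^+$.

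Conversely, suppose $\ell_{v_i}>W_{v_i}$ for some $i$. Form a cycle from $v_0,\dots,v_i$, an optimal path from $v_i$ to $R$, a path in $R$ to $\rho$, and the auxiliary edge. Its longest edge lies on $v_0,\dots,v_i$ and is absent from $T^+$. This proves (9).

**Step 3: no cancellation.** For $v\ne o$, define on $\mathcal E$

$$\mu_v=\mathbb E\big[\operatorname{sgn}(x_o)\,x_v\,\mathbf 1\{v\in A\}\mid\mathcal F\big].$$

We show that every $\mu_v$ is nonnegative.

Flipping all the signs in $U$ changes only the lengths of the free edges. A free edge is never the longest on a cycle, so $T^+$ and $A$ do not change. The flip reverses $\operatorname{sgn}(x_o)$ and fixes $x_v$ for $v\notin U$. Hence $\mu_v=0$ for $v\notin U$.

Now let $v=v_k\in U$. Give each edge of $U$ the product of the signs at its ends. Since $U$ is a tree, these edge signs are independent and uniform given $\mathcal F$. Let $\eta_i$ be the sign of $v_{i-1}v_i$, so that

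$$\operatorname{sgn}(x_o)\,x_v=|x_v|\,\eta_1\cdots\eta_k .$$

The length $\ell_{v_i}$ equals $\ell_i^+$ or $\ell_i^-$ according as $\eta_i=1$ or $\eta_i=-1$, where

$$(\ell_i^\pm)^2=\big(|x_{v_i}|\mp|x_{v_{i-1}}|\big)^2+\|z_{v_i}-z_{v_{i-1}}\|^2 .$$

In particular $\ell_i^+\le\ell_i^-$.

For $1\le i<k$, let $Y_i$ be the minimum in (8) at $v_i$ with the child $v_{i+1}$ omitted. An empty minimum is infinite. Put

$$\widetilde W_i=\min(Y_i,\dots,Y_{k-1},W_{v_k}),\qquad1\le i\le k.$$

Given $\mathcal F$, these quantities depend only on edge signs off the path and on signs outside $U$. They are thus independent of $\eta_1,\dots,\eta_k$.

If $\ell_{v_{i+1}}<W_{v_{i+1}}$, then (8) gives $W_{v_i}=\min(Y_i,W_{v_{i+1}})$. By downward induction on $i$, the event in (9) equals $\{\ell_{v_i}<\widetilde W_i\text{ for all }i\}$. We can therefore average over each $\eta_i$ separately, which gives

$$\mu_v=2^{-k}|x_v|\ \mathbb P\big(\ell_i^+<\widetilde W_i\le\ell_i^-\text{ for all }i\mid\mathcal F\big)\ge0 .\tag{10}$$

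**Step 4: the leaves contribute almost linearly.** Choose $t\ge3a$ so that $\theta=\mathbb P(\|\xi_v\|\le t-2a)$ satisfies $4C_0\log(1/\theta)\le\delta$. Then $\theta^{2h}\ge M^{-\delta}$ for large $M$.

Let $q$ be the probability that $(|x_v|,z_v)$ lies within distance $a$ of $(t+a,0)$. Set $b=\lceil(2/q)^{2/\delta}\rceil$, so that $(q/2)^{L+1}\ge M^{-\delta}$. We may take $t^2\le C\log(1/\delta)$. Then $\log(1/q)\le C\log(1/\delta)$, and $b+2\le(1/\epsilon)^{C/\epsilon}$.

For a leaf $v=v_L$ of the $b$-ary tree, let $\mathcal E_v\in\mathcal F$ be the event that:

- $(|x_{v_i}|,z_{v_i})$ lies within distance $a$ of $(t+a,0)$ for $i=0,\dots,L$;
- all nodes in the tail of $v$ and in its port column have $\|\xi\|\le t-2a$.

Its probability is $q^{L+1}\theta^{2h}$.

On $\mathcal E\cap\mathcal E_v$, the port column meets $R$. Following the tail and this column gives $W_v\le2t$. Consequently, for all $i$ and all signs,

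$$\ell_i^+\le2a<\widetilde W_i\le W_v\le2t\le\ell_i^- .$$

Also $|x_v|\ge1$, so (10) gives $\mu_v\ge2^{-L}$ on this event.

For $v\ne o$ we have $\mathbb E[\operatorname{sgn}(x_o)x_v\mid\mathcal F]=0$, and always $o\notin B$. Using Step 3 to discard the other nodes, we obtain

$$-\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{sgn}(x_o)x_B\big]=\sum_{v\ne o}\mathbb E[\mathbf 1_{\mathcal E}\mu_v]\ge M2^{-L}\big(q^{L+1}M^{-\delta}-M^{-1}\big)\ge M^{1-2\delta}.$$

So $Y=\mathbf 1_{\mathcal E}|x_B|$ has $\mathbb EY\ge M^{1-2\delta}$. Also $\mathbb EY^2\le\mathbb E(\sum_v|x_v|)^2\le m_0^2$. The Paley–Zygmund inequality gives, for large $M$,

$$\mathbb P\big(Y\ge M^{1-2\delta}/2\big)\ge\frac{M^{2-4\delta}}{4m_0^2}\ge2M^{-5\delta}.$$

Recall that $\ell_{e^*}>2a$. Apply Lemma 2, with $\alpha=1/2$, to the edge and side maximizing $\|\xi_{B'}\|\ell_e^\gamma$ among sides $B'$ not containing $o$. With probability at least $M^{-5\delta}$, some side not containing $o$ contributes at least $cM^{1-2\delta}$ to the maximum in (3).

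**Step 5: amplification.** Given a large $m$, take the largest $L$ with $M^{1+7\delta}\le m$. Form $H_m$ from $\lfloor m/m_0\rfloor\ge M^{6\delta}$ copies of the gadget. Join their roots by a path, and append the leftover nodes to the end of that path. The graph is planar and has maximum degree at most $b+2$.

The added edges are bridges. So $T(H_m)$ contains the MST of each copy, and a side in a copy that avoids its root is also a side in $T(H_m)$. By independence,

$$\mathbb P\big(\Lambda(H_m)<cM^{1-2\delta}\big)\le\exp(-M^\delta)\to0 .$$

Finally, $M\ge m^{1/(1+7\delta)}/b$ and $(1-2\delta)/(1+7\delta)>1-9\delta$. Hence $cM^{1-2\delta}\ge m^{1-\epsilon}$ for large $m$. ∎

### E Proof of Theorem 4

Here $V$ denotes the node set of $H$, and $\Gamma=2\max_{i\in V}\|\xi_i\|=O_P(\sqrt{\log m})$.

**Thick graphs.** Let $t$ range over the numbers $1,1/2,1/4,\dots$ that are at least $k^{-1/d}$. For each $t$, tile $\mathbb R^d$ by a lattice of cubes of side $t/(3\sqrt d)$, with one cube centred at the origin. Points in the same cube or in face-adjacent cubes are at distance less than $t$.

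Call a cube *heavy* if its Gaussian mass is at least $3\log m/k$, and *light* otherwise. The heavy cubes are face-connected, because moving a cube one step towards the origin increases its mass.

There are at most $k$ heavy cubes and at most $m/k$ cliques. A given clique has no value in a given heavy cube with probability at most $m^{-3}$. So w.h.p., for every $t$, every clique has a value in every heavy cube.

On this event, all nodes with values in heavy cubes are connected in $H$ by edges shorter than $t$. Let $n_t$ count the other nodes. By the cut property, a tree edge of length at least $t$ has a side consisting only of these other nodes. Both of its sides therefore satisfy $\|\xi_A\|\le\Gamma n_t+\|\xi_V\|$.

At most $(C\sqrt{\log m}/t)^d$ cubes meet $[-2\sqrt{\log m},2\sqrt{\log m}]^d$, and the mass outside this box is at most $2d/m^2$. Thus

$$\mathbb En_t\le\frac{Cm(\log m)^{1+d/2}}{kt^d}.$$

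Each edge is either shorter than $2k^{-1/d}$ or has length in $[t,(2+\Gamma)t]$ for one of our values of $t$. Hence, w.h.p.,

$$\Lambda(H)\le\Gamma^\gamma\|\xi_V\|+m\Gamma(2k^{-1/d})^\gamma+\Gamma(2+\Gamma)^\gamma\sum_tt^\gamma n_t .$$

There are $O(\log m)$ values of $t$, and each satisfies $t^{\gamma-d}/k\le k^{-\min(\gamma/d,1)}$. Markov's inequality and $\|\xi_V\|=O_P(\sqrt m)$ give the first assertion.

**The complete graph for $d=1$.** The MST is the path through the sorted values $x_1<\dots<x_m$. Let $\Phi$ be the standard normal distribution function, and put $U_j=\Phi(x_j)$. We use two classical facts about uniform order statistics (see [17]):

- the largest spacing, overall or within a fixed subinterval, is $(1+o_P(1))\log m/m$;
- $\max_j j/(mU_j)=O_P(1)$.

For the upper bound, symmetry lets us consider only $j\le m/2$. W.h.p. $U_{j+1}\le2/3$ for all such $j$. Since $\phi\ge c\Phi$ wherever $\Phi\le2/3$,

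$$x_{j+1}-x_j\le C(U_{j+1}-U_j)/U_j=O_P(\log m/j)$$

uniformly in $j$. By Cauchy–Schwarz and $|\xi_V|=O_P(\sqrt m)$, both side sums of this edge are $O_P(\sqrt{jm})$, also uniformly. As $\gamma\le1/2$,

$$\Lambda(K_m)=O_P\Big(\max_{j\le m/2}\sqrt m\,j^{1/2-\gamma}(\log m)^\gamma\Big)=O_P\big(m^{1-\gamma}(\log m)^\gamma\big).$$

For the lower bound, w.h.p. two consecutive values in $[-1,1]$ differ by at least $c\log m/m$. By the uniform law of large numbers, the sum of the values exceeding $x$ is $m(\phi(x)+o_P(1))$, uniformly over $x\in[-1,1]$. The edge between these two values therefore contributes at least $cm^{1-\gamma}(\log m)^\gamma$ to the load. ∎
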